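# Gordon's Theorem for Kronecker Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multidimensional signals are commonly sampled by one small Gaussian matrix in each mode. The known isometry bounds for this scheme either compress poorly or confine the signal to a few rows. Gordon's theorem, which gives the number of unstructured Gaussian samples for any signal set, does not apply. In this paper we prove its counterpart for two-mode sampling. For an arbitrary set of matrices, three widths determine the size of the smallest norm-preserving square sketch, up to logarithmic factors. For sparse signals we remove these factors. Two Gaussian matrices with $O(k\ln(ep/k))$ rows preserve the norms of all $p\times p$ matrices with at most $k^2$ nonzero entries and at most $k$ in each row and column, and $\ell_1$-minimization recovers all such matrices stably. This order is already necessary for a single $k$-sparse row or column. The isometry extends to tensors, with optimal size when the sparsity levels of the modes grow fast enough. Finally, we show that the general width criterion fails for three modes.

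## I. Introduction

Compressive sensing (CS) recovers structured signals from few linear samples. Most of its guarantees rest on the restricted isometry property (RIP), which asks that sampling nearly preserve the norm of every signal in a given set [1]. For an unstructured Gaussian matrix, Gordon's theorem settles the question for all sets at once: the number of samples needed is the square of the Gaussian width [2], [3].

Images and videos are too large for an unstructured matrix. Kronecker compressive sensing (KCS) therefore samples each mode separately [4]. Friedland, Li and Schonfeld [5] showed that an $s$-sparse tensor can then be recovered mode by mode, by a method they call generalized tensor compressive sensing (GTCS). A related method appears in [6]. The guarantee for GTCS uses about $s$ rows in every mode, hence about $s^d$ samples at order $d$, and [5] names this loss of compression as the main drawback. For KCS it quotes the count $s\ln(N/s)$ of an unstructured matrix. That count cannot cover all sparse signals, because a Kronecker product has the RIP of order $s$ only if each factor does [4], [7]. This leaves open which signal sets Gaussian mode-wise sampling preserves, and at what size.

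One line of work proves the RIP for hierarchical sparsity, which for matrices means few nonzero rows, each of them sparse [8], [9]. This excludes, for instance, permutation matrices. Dasarathy, Shah, Bhaskar and Nowak [10] recover a fixed matrix with sparse rows and columns from sparse binary factors. They point out that the available RIP and Gaussian width arguments fail in this setting. Other work treats subspaces of low-rank tensors [11] and sets of rank-one signals [12]. Sampling of a single mode is covered by the chaining bound of Krahmer, Mendelson and Rauhut [13], as in [14].

Here we answer the question for square sketches of arbitrary sets of matrices (Theorem III.4). We then obtain optimal isometry and recovery bounds for sparse matrices, and an extension of the isometry to tensors (Theorems III.7 and III.8). A direct union bound is unavailable: with about $k$ rows per mode, a single signal may fail with probability $e^{-O(k)}$, while there are $e^{\Omega(k^2)}$ supports. We instead prove a matrix-valued form of Chevet's inequality [15], and use Talagrand's transportation inequality [16] to replace the worst test matrix by a martingale. Our use of decoupling and self-bounding follows [13].

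Section II fixes notation and tools. Section III contains the theorems and their proofs. Section IV gives examples, including the counterexample for three modes, and Section V concludes.

## II. Background

Capitals denote matrices, calligraphic capitals denote tensors, and $[N]=\{1,\dots,N\}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and entrywise $\ell_1$ norms. Signal sets $\mathsf T,\mathsf Z,\mathsf W$ are compact and symmetric about zero, and $r(\mathsf T)=\sup_{X\in\mathsf T}\|X\|_F$.

A random matrix is *standard* if its entries are independent $N(0,1)$ variables. It is *normalized* if it is a standard matrix divided by the square root of its number of rows. Gaussian matrices introduced separately are independent. The constants $C,c>0$ depend at most on the order $d$.

### A. Multilinear algebra

**Definition (Mode-wise sampling).** Given $U_i\in\mathbb R^{m_i\times N_i}$, a tensor $\mathcal X\in\mathbb R^{N_1\times\cdots\times N_d}$ is sampled as $\mathcal X\times_1U_1\cdots\times_dU_d$, where $\times_iU_i$ multiplies each mode-$i$ fiber by $U_i$. For $d=2$ the result is $U_1XU_2^\top$. From now on the $U_i$ are normalized Gaussian matrices.

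**Definition (Admissible support).** For $T\subseteq[d]$, a $T$-slice is a set of positions obtained by fixing the indices outside $T$. Given integers $1\le k_i\le N_i$, put $k_T=\prod_{i\in T}k_i$. A set of positions is *$\mathbf k$-admissible* if it has at most $k_T$ points in each $T$-slice, for every $T$. The tensors with admissible support form the set $\Sigma(\mathbf k)$. We write
$$N=\prod_iN_i,\qquad s=\prod_ik_i,\qquad \ell=\ln(eN/s).$$

Thus a matrix lies in $\Sigma(k_1,k_2)$ if its columns are $k_1$-sparse, its rows are $k_2$-sparse, and it has at most $k_1k_2$ nonzero entries. Conditions of this form are unavoidable. Sampling maps the tensors supported in a $T$-slice into a space of dimension at most $\prod_{i\in T}m_i$, so it cannot be injective on a support with more points there.

### B. Compressive sensing

The Gaussian width of a set is $w(\mathsf T)=\mathbb E\sup_{x\in\mathsf T}\langle x,g\rangle$, with $g$ standard. For a normalized matrix $A$ with $m$ rows, Gordon's theorem, in the form given in [3], reads
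$$\mathbb E\sup_{x\in\mathsf T}\big|\|Ax\|_2-\|x\|_2\big|\le C\,w(\mathsf T)/\sqrt m .$$
Here $w(\mathsf T)/\sqrt m=\mathbb E\sup_x\langle Ax,y\rangle$ for any fixed unit vector $y$. It is therefore enough to test the samples in a direction chosen in advance. We carry this formulation over to matrices.

**Definition (Kronecker dimension).** Let $\mathsf T\subset\mathbb R^{N_1\times N_2}$ with $r(\mathsf T)\le1$, and let $U,V$ be normalized with $n$ rows each. Let $\omega_n$ be the largest of
$$\sup_W\mathbb E\sup_{X\in\mathsf T}\langle UX,W\rangle,\quad
\sup_W\mathbb E\sup_{X\in\mathsf T}\langle XV^\top,W\rangle,\quad
\sup_W\mathbb E\sup_{X\in\mathsf T}\langle UXV^\top,W\rangle,\tag{1}$$
where $W$ ranges over deterministic matrices of matching size with $\|W\|_F\le1$. The *Kronecker dimension* $\kappa$ of $\mathsf T$ is the least $n$ with $\omega_n\le2$.

The first two expectations in (1) are Gaussian widths of linear images of $\mathsf T$, and the third is an average of such widths. The quantities to be controlled are
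$$\Lambda_n=\Big(\mathbb E\sup_{X\in\mathsf T}\|UXV^\top\|_F^2\Big)^{1/2},\qquad
\Delta=\mathbb E\sup_{X\in\mathsf T}\big|\|U_1XU_2^\top\|_F^2-\|X\|_F^2\big|.$$

### C. Gaussian processes

Facts (G1)–(G3) are classical; see [1], [17].

**(G1) Sudakov–Fernique inequality.** If the increments of one centered Gaussian process have no larger variances than those of another, then its expected supremum is no larger.

**(G2) Sudakov's inequality.** A bounded set of Gaussian width $w$ contains an $\varepsilon$-net of cardinality $M$ with $\sqrt{\ln M}\le Cw/\varepsilon$.

**(G3) Concentration.** A $\lambda$-Lipschitz function $f$ of a standard matrix satisfies $\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/2\lambda^2}$. For $M$ such functions, $\mathbb E\max f_i\le\max\mathbb Ef_i+\lambda\sqrt{2\ln M}$. If $f$ is a seminorm, then $\mathbb Ef^2\le C(\mathbb Ef)^2$. A standard $m\times n$ matrix has $\mathbb E\|G\|\le\sqrt m+\sqrt n$.

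**(G4) Transportation [16].** If a law has relative entropy $K<\infty$ with respect to the standard Gaussian law, then the increasing triangular map onto that Gaussian law has mean square displacement at most $2K$.

**(G5) Decoupling.** For standard $G,G'$ with $m$ columns,
$$\mathbb E\sup_Z\big|\|ZG\|_F^2-m\|Z\|_F^2\big|\le2\,\mathbb E\sup_Z|\langle ZG,ZG'\rangle|.$$
To see this, replace $m\|Z\|_F^2$ by $\|ZG'\|_F^2$ using Jensen's inequality, and rotate $(G,G')$ to $(G\pm G')/\sqrt2$.

**(G6) Averaging.** If $U,U'$ are normalized with $n\le m$ rows respectively, and $f$ is convex, then
$$f(I)\le\mathbb Ef(U'^\top U')\le\mathbb Ef(U^\top U).$$
Indeed, $U'^\top U'$ has mean $I$ and is the average of the Gram matrices of the rescaled $n$-row submatrices of $U'$.

## III. Isometry and Recovery under Kronecker Sampling

We treat one mode first, then matrices, and then tensors.

### A. Sampling a single mode

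For $\mathsf Z\subset\mathbb R^{n\times p}$ define
$$\nu(\mathsf Z)=\mathbb E\sup_{Z\in\mathsf Z}\|ZG\|_F,\qquad G\text{ standard of size }p\times n.$$
For $n=1$ this is the Gaussian width. By (G3), $\sqrt n\,r(\mathsf Z)\le C\nu(\mathsf Z)$.

**Lemma III.1.** *Let $\mathsf Z\subset\mathbb R^{n\times p}$ and $\mathsf W\subset\mathbb R^{n\times m}$, and let $G$ be standard of size $p\times m$. Then*
$$\mathbb E\sup_{Z\in\mathsf Z,\,W\in\mathsf W}\langle ZG,W\rangle\le C\big(\nu(\mathsf Z)\,r(\mathsf W)+r(\mathsf Z)\,\nu(\mathsf W)\big).$$

*Proof.* The process is $\langle G,Z^\top W\rangle$. Take polar decompositions $Z=DO$ and $W=EQ$, where $D=(ZZ^\top)^{1/2}$, $E=(WW^\top)^{1/2}$ and $\|O\|,\|Q\|\le1$. Put $K=DE$. Then
$$Z^\top W=O^\top KQ,\qquad O^\top K=Z^\top E,\qquad KQ=DW.$$
For a second pair $(Z',W')$,
$$O^\top KQ-O'^\top K'Q'=(O^\top K-O'^\top K')Q+O'^\top(K'-K)Q+O'^\top(KQ-K'Q').$$
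The increments of the process are therefore dominated by those of
$$\sqrt3\,\big(\langle G_1,Z^\top E\rangle+\langle G_2,DE\rangle+\langle G_3,DW\rangle\big),$$
with $G_1,G_2,G_3$ standard. The three inner products are at most $\|ZG_1\|_F\,r(\mathsf W)$, $\|G_2\|\,r(\mathsf Z)r(\mathsf W)$ and $\|WG_3^\top\|_F\,r(\mathsf Z)$, respectively. Since $\mathbb E\|G_2\|\le2\sqrt n$, the lemma follows from (G1). ∎

**Lemma III.2.** *Let $\mathsf Z\subset\mathbb R^{n\times p}$, $r=r(\mathsf Z)$ and $\nu=\nu(\mathsf Z)$. If $V$ is normalized with $m\ge n$ rows, then*
$$\mathbb E\sup_{Z\in\mathsf Z}\big|\|ZV^\top\|_F^2-\|Z\|_F^2\big|\le C\Big(\frac{r\nu}{\sqrt m}+\frac{\nu^2}{m}\Big).$$

*Proof.* Let $G'$ be standard of size $p\times m$. The unit Frobenius ball $\mathsf W$ of $\mathbb R^{n\times m}$ has $\nu(\mathsf W)\le2\sqrt m$. Lemma III.1 then gives
$$\mathbb E\,r(\mathsf ZG')\le C(\nu+r\sqrt m).$$
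Next let $G''$ be standard of size $m\times n$. Given $G''$, the product $G'G''$ is distributed as a standard $p\times n$ matrix times $(G''^\top G'')^{1/2}$. Hence
$$\mathbb E\,\nu(\mathsf ZG')\le\nu\,\mathbb E\|G''\|\le2\nu\sqrt m.$$
Apply (G5), then Lemma III.1 conditionally on $G'$ with $\mathsf W=\mathsf ZG'$, and divide by $m$. ∎

To estimate $\nu$, write it in dual form. With $F(M)=\sup_{Z\in\mathsf Z}\langle Z,M\rangle$ and $G$ standard of size $n\times p$,
$$\nu(\mathsf Z)=\mathbb E\sup_WF(WG),\qquad W\in\mathbb R^{n\times n},\ \|W\|_F\le1.\tag{2}$$
The maximizing $W$ depends on all of $G$. The next lemma weakens this dependence.

Put $h=\lfloor\log_2n\rfloor+1$, and divide $[n]$ into the blocks $[2^j,2^{j+1})\cap[n]$ for $0\le j<h$. Let $D$ be a random $n\times n$ matrix with column blocks $D_j$, and let $H$ be a random $n\times p$ matrix with row blocks $H_j$. Call $(D,H)$ *predictable* if $\|D\|_F\le1$ and, for some filtration $(\mathscr F_j)$:

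- $D_j$ is $\mathscr F_j$-measurable;
- $H_j$ is standard, $\mathscr F_{j+1}$-measurable and independent of $\mathscr F_j$.

**Lemma III.3.** *Let $F$ be a seminorm on $\mathbb R^{n\times p}$ with $F\le r\|\cdot\|_F$, and let $W,G$ be as in (2). There is a predictable pair $(D,H)$ with*
$$\mathbb E\sup_WF(WG)\le3\,\mathbb EF(DH)+Cr\sqrt n.\tag{3}$$
*In particular,*
$$\mathbb E\sup_WF(WG)\le3\sqrt h\,\sup_W\mathbb EF(WG)+Cr\sqrt n.\tag{4}$$

*Proof. Step 1: discretization.* Order the singular values of $W$ decreasingly and group them by blocks. This gives $W=\sum_jW_j$, where $W_j$ has left and right singular vector matrices $P_j$ and $Q_j$. We have $\|W_j\|\le2^{-j/2}$ and $\sum_j2^j\|W_j\|^2\le2$. Let $\sigma_j$ be the least power of two that is at least $\max(\|W_j\|,2^{-j})$. Then
$$\sigma_j^2\le4\cdot2^{-j},\qquad\sum_j2^j\sigma_j^2\le16.\tag{5}$$

Fix a small absolute constant $\varepsilon$. To *round* a contraction will mean to replace it by a nearest point of a fixed $\varepsilon$-net of the operator-norm unit ball. For $a\times b$ matrices there is such a net with at most $(3/\varepsilon)^{ab}$ points.

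Round $P_j$ to $\hat P_j$. Apply Gram–Schmidt to the columns of $\hat P_0,\hat P_1,\dots$, supplying a new vector by a fixed rule whenever a column is dependent. This yields an orthogonal matrix with column blocks $L_j$, where $L_j$ depends only on $\hat P_0,\dots,\hat P_j$.

Let $\Pi$ and $\Pi'$ project onto the spans of $L_0,\dots,L_j$ and $P_0,\dots,P_j$. They have equal rank, so
$$\|\Pi-\Pi'\|_F^2=2\|(I-\Pi)\Pi'\|_F^2\le2\sum_{i\le j}\|P_i-\hat P_i\|_F^2\le4\varepsilon^22^j.$$
Hence $\|L_jL_j^\top-P_jP_j^\top\|_F\le4\varepsilon2^{j/2}$. Construct $\hat Q_j$ and $O_j$ from $Q_j$ in the same way. Finally, round $L_j^\top W_jO_j/\sigma_j$ to $K_j$, and put
$$\tilde W=\sum_j\sigma_jL_jK_jO_j^\top.$$

The difference $W-\tilde W$ is the sum over $j$ of the three terms
$$(I-L_jL_j^\top)W_j,\qquad L_jL_j^\top W_j(I-O_jO_j^\top),\qquad L_j(L_j^\top W_jO_j-\sigma_jK_j)O_j^\top.$$
Each has Frobenius norm at most $4\varepsilon2^{j/2}\sigma_j$. Terms of the first kind have mutually orthogonal row spaces. Within each of the other two kinds, the column spaces are mutually orthogonal. By (5), we can therefore fix $\varepsilon$ so that $\|W-\tilde W\|_F\le1/2$.

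Only finitely many matrices $\tilde W$ arise. Select the one maximizing $F(\tilde WG)$, together with data defining it. The triangle inequality gives
$$\sup_WF(WG)\le2F(\tilde WG).\tag{6}$$
The random label $\theta_j=(\hat P_i,\hat Q_i,\sigma_i,K_i)_{i\le j}$ of this choice takes at most $M_j=\exp(Cn2^j)$ values.

*Step 2: transport.* Put $B_j=O_j^\top G$, and let $\mathscr F_j$ be generated by $\theta_j,B_0,\dots,B_{j-1}$. Let $\mathscr F_h$ be generated by $G$.

Consider a value $\theta$ of $\theta_j$, taken with probability $\pi_\theta>0$. For the deterministic frames specified by $\theta$, the matrix with row blocks $O_i^\top G$, $i\le j$, is standard. Given $\theta_j=\theta$, the law of $(B_0,\dots,B_j)$ thus has density at most $1/\pi_\theta$ with respect to the standard law. Its relative entropy is at most $\ln(1/\pi_\theta)$. By the chain rule, the same number bounds the conditional mean of the relative entropy of $B_j$ given $\mathscr F_j$.

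Let $H_j$ be the image of $B_j$ under the map (G4) for its conditional law given $\mathscr F_j$. Then $H_j$ is standard, independent of $\mathscr F_j$ and $\mathscr F_{j+1}$-measurable. Moreover,
$$\mathbb E\big[\|B_j-H_j\|_F^2\,\big|\,\theta_j\big]\le2\ln\frac1{\pi_{\theta_j}}\le2\ln M_j+\frac{2}{M_j\pi_{\theta_j}}.$$
The last term has mean at most $2$.

Put $D_j=\frac23\sigma_jL_jK_j$. Since $\|\tilde W\|_F\le3/2$, the pair $(D,H)$ is predictable. The $L_j$ have orthogonal ranges, so (5) gives
$$\mathbb E\|\tilde WG-\tfrac32DH\|_F^2\le\sum_j\mathbb E\,\sigma_j^2\|B_j-H_j\|_F^2\le Cn\,\mathbb E\sum_j2^j\sigma_j^2+C\le Cn.$$
Together with (6), this proves (3).

For (4), use $F(DH)\le\sum_jF(D_jH_j)$, condition the $j$th term on $\mathscr F_j$, and note that $\sum_j\|D_j\|_F\le\sqrt h$. ∎

### B. Arbitrary sets of matrices

**Theorem III.4.** *Let $\mathsf T\subset\mathbb R^{N_1\times N_2}$ with $r(\mathsf T)\le1$. Let $n\ge1$, $h=\lfloor\log_2n\rfloor+1$ and $0<\delta\le1$.*

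*(a) $\omega_n\le\Lambda_n\le Ch(h+\omega_n)$.*

*(b) If $m_1,m_2\ge n$, then $\Delta\le C\Lambda_n^2\sqrt{n/\min(m_1,m_2)}$.*

*(c) If $\min(m_1,m_2)\ge C\delta^{-2}\kappa\ln^8(2\kappa)$, then $\Delta\le\delta$. If $\max(m_1,m_2)<\kappa$, then $\Delta>3$.*

*Proof.* (a) The first inequality follows from Cauchy–Schwarz and (G6). For the second, put $a=(\mathbb E\,r(U\mathsf T)^2)^{1/2}$. We bound each of $\Lambda_n$ and $a$ in terms of the other.

Applying the moment comparison in (G3) to $V$ and then to $U$ gives $\Lambda_n\le C\,\mathbb E\nu(U\mathsf T)/\sqrt n$. Define a seminorm on $\mathbb R^{n\times N_1}$ by
$$\phi(M)=\mathbb E_V\sup_{X\in\mathsf T}\langle MX,V\rangle.$$
For fixed $U$, (2) and (4) give
$$\nu(U\mathsf T)/\sqrt n\le3\sqrt h\,\sup_W\phi(W^\top U)+C\,r(U\mathsf T).$$
The second width in (1) shows that $\phi\le\omega_n\|\cdot\|_F$. The third shows that $\mathbb E\phi(W^\top U)\le\omega_n$ for fixed $W$. Applying (4) again, now to $\phi$, yields $\mathbb E\sup_W\phi(W^\top U)\le C\sqrt h\,\omega_n$. Therefore
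$$\Lambda_n\le C(a+h\omega_n).\tag{7}$$

Next let $U'$ be an independent copy of $U$, and put $\psi(W)=\sup_{X\in\mathsf T}\langle UX,W\rangle$. By (G5),
$$a^2\le1+2\,\mathbb E\sup_{W\in U'\mathsf T}\psi(W).\tag{8}$$
Fix $U'$, and write $\rho=r(U'\mathsf T)$ and $\nu'=\nu(U'\mathsf T)$. We may assume $\rho>0$.

Split each $W\in U'\mathsf T$ into its $h$ dyadic singular blocks $W_j=\Pi_jW$. Here $\Pi_j$ is a projection of rank at most $2^j$, and $\|W_j\|\le\rho2^{-j/2}$. Since
$$\langle\Pi_jW,G\rangle\le2^{j/2}\|WG^\top\|_F,$$
the set of all $j$th blocks has Gaussian width at most $2^{j/2}\nu'$. By (G2) it contains a $\rho/(4h)$-net of cardinality $M$, with $\sqrt{\ln M}\le Ch2^{j/2}\nu'/\rho$.

For a point $W_j$ of the net, $\mathbb E_U\psi(W_j)\le\omega_n\rho$ by the first width in (1). As a function of the standard matrix $\sqrt n\,U$, the variable $\psi(W_j)$ has Lipschitz constant at most
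$$\sup_X\|W_jX^\top\|_F/\sqrt n\le\rho2^{-j/2}/\sqrt n.$$
Also $\psi\le r(U\mathsf T)\|\cdot\|_F$, which controls the error of the net. Thus (G3) gives
$$\mathbb E_U\sup_W\psi(W_j)\le\omega_n\rho+\frac{Ch\nu'}{\sqrt n}+\frac{a\rho}{4h}.$$

Sum over $j$ and average over $U'$, using $\mathbb E\rho\le a$ and $\mathbb E\nu'\le\sqrt n\,\Lambda_n$. Then (8) becomes
$$a^2\le1+2h\omega_na+Ch^2\Lambda_n+a^2/2.$$
So $a\le C(1+h\omega_n+h\sqrt{\Lambda_n})$. By (7), $\Lambda_n$ satisfies a bound of the same form. Solving it for $\Lambda_n$ proves (a).

(b) By (G6), both
$$\mathbb E\sup_X\big|\|U_1XU_2^\top\|_F^2-\|U_1X\|_F^2\big|\quad\text{and}\quad\mathbb E\sup_X\big|\|XU_2^\top\|_F^2-\|X\|_F^2\big|$$
are at most $\mathbb E\sup_X\big|\|UXU_2^\top\|_F^2-\|UX\|_F^2\big|$. Apply Lemma III.2 to $\mathsf Z=U\mathsf T$. Since $\mathbb E\,r(\mathsf Z)^2\le\Lambda_n^2$ and $\mathbb E\,\nu(\mathsf Z)^2\le n\Lambda_n^2$, both quantities are at most $C\Lambda_n^2\sqrt{n/m_2}$.

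Exchanging the modes in the bound for the second quantity gives
$$\mathbb E\sup_X\big|\|U_1X\|_F^2-\|X\|_F^2\big|\le C\Lambda_n^2\sqrt{n/m_1}.$$
Adding this to the bound for the first quantity proves (b).

(c) For the first claim, take $n=\kappa$ in (a) and (b). For the second, take $n=\max(m_1,m_2)$. By (G6) and (a), $\mathbb E\sup_X\|U_1XU_2^\top\|_F^2\ge\omega_n^2>4$, whereas $\|X\|_F\le1$. ∎

Note that the ambient dimensions $N_1,N_2$ do not enter the bounds. Part (b) also has no logarithmic loss: a sketch that is merely bounded at size $n$ has distortion $\delta$ at size $O(n/\delta^2)$.

### C. Sparse matrices and tensors

For sparse signals we use (3) in place of (4), which avoids the extra logarithms. We need a martingale estimate of the classical good-$\lambda$ type.

**Lemma III.5.** *Let $M$ be the final value of a finite martingale starting at zero, whose increments are conditionally Gaussian. Suppose the sum $v$ of their conditional variances is bounded. For $\ell\ge1$,*
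$$\mathbb E\,(M^2-C\ell v)_+\le Ce^{-\ell}\,\mathbb Ev.$$

*Proof.* Fill in the increments by Brownian bridges and change time. On an enlarged probability space, $M=\beta(v)$, where $\beta$ is a Brownian motion and $v$ is a stopping time. For $i\in\mathbb Z$ put
$$\zeta_i=\Big(2^{-i/2}\sup_{2^i\le t\le2^{i+1}}|\beta(t)-\beta(2^i)|-2\sqrt\ell\Big)_+.$$
The reflection principle gives $\mathbb E\zeta_i^2\le Ce^{-\ell}$. Moreover,
$$|M|\le\sum_{2^i<v}2^{i/2}(2\sqrt\ell+\zeta_i)\le C\sqrt{\ell v}+|R|,\qquad R=\sum_{2^i<v}2^{i/2}(\zeta_i-\mathbb E\zeta_i).$$
The event $\{v>2^i\}$ is determined at time $2^i$, so $R$ is a sum of martingale differences. Hence $\mathbb ER^2\le Ce^{-\ell}\mathbb Ev$, and the lemma follows. ∎

The next lemma adds one Gaussian mode to an arbitrary restricted isometry. Put
$$k'=k_1\cdots k_{d-1},\qquad N'=N_1\cdots N_{d-1},\qquad\Sigma'=\Sigma(k_1,\dots,k_{d-1}).$$
Regard a tensor in $\Sigma(\mathbf k)$ as an $N'\times N_d$ matrix $X$. Its columns lie in $\Sigma'$. For $d=1$, read $k'=N'=1$ and $\Sigma'=\mathbb R$.

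**Lemma III.6.** *Let $B$ be a fixed linear map with $\frac12\|x\|_2\le\|Bx\|_2\le2\|x\|_2$ on $\Sigma'$. Let $0<\eta\le1$, and let $V$ be normalized with $m\ge C\eta^{-2}\max(k_d,k')\,\ell$ rows. With probability at least $1-e^{-c\eta^2m}$,*
$$\big|\|BXV^\top\|_F-\|BX\|_F\big|\le\eta\|X\|_F\quad\text{for all }X\in\Sigma(\mathbf k).$$

*Proof.* Let $\mathsf T$ consist of the unit-norm elements of $\Sigma(\mathbf k)$, and put $n=\lceil\max(k_d,k')\,\ell\rceil$. Let $U=\Gamma B$, where $\Gamma$ is normalized with $n$ rows. Let $b$ be the supremum of $\|Ux\|_2$ over unit vectors $x\in\Sigma'$. The set $\Sigma'$ is a union of at most $(eN'/k')^{k'}\le e^n$ subspaces of dimension at most $n$. Hence $\mathbb Eb^2\le C$ by (G3).

Fix $U$. Clearly $r(U\mathsf T)\le b$. We claim that
$$\nu(U\mathsf T)\le Cb\sqrt n.\tag{9}$$
By scaling, assume $b=1$. By (2) and (3), it suffices to show that $\mathbb E\sup_{X\in\mathsf T}\langle X,M\rangle\le C\sqrt n$, where $M=U^\top DH$ and $(D,H)$ is predictable.

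Let $u_a$ be column $a$ of $U$. Each entry $M_{aj}$ is a martingale as in Lemma III.5, with total conditional variance $v_a=\|D^\top u_a\|_2^2$. If $I\subseteq[N']$ is admissible for $\Sigma'$, then
$$\sum_{a\in I}v_a=\|U_I^\top D\|_F^2\le1.\tag{10}$$
Averaging (10) over all product sets with sides $k_1,\dots,k_{d-1}$ gives $\sum_av_a\le N'/k'$.

Now let $S$ be $\mathbf k$-admissible. Assign its points one at a time to $2^{d-1}k_d$ classes. Call a class blocked for a point if, for some $T\subseteq[d-1]$, it already has $k_T$ points in the $(T\cup\{d\})$-slice through that point. The slice contains fewer than $k_Tk_d$ other points of $S$, so each $T$ blocks fewer than $k_d$ classes. Some class is therefore available.

Each resulting class projects injectively onto a set admissible for $\Sigma'$; injectivity is the case $T=\emptyset$. By (10),
$$\sum_{(a,j)\in S}v_a\le2^{d-1}k_d.$$
Lemma III.5 now gives
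$$\mathbb E\max_S\sum_{(a,j)\in S}M_{aj}^2\le C\ell k_d+\sum_{a,j}\mathbb E(M_{aj}^2-C\ell v_a)_+\le C\ell k_d+Ce^{-\ell}\frac N{k'}\le Cn.$$
Cauchy–Schwarz proves (9).

By Jensen's inequality in $\Gamma$, Lemma III.2 and (9),
$$\mathbb E\sup_{\mathsf T}\big|\|BXV^\top\|_F^2-\|BX\|_F^2\big|\le\mathbb E\sup_{\mathsf T}\big|\|UXV^\top\|_F^2-\|UX\|_F^2\big|\le C\sqrt{n/m}.$$
Since $\|BX\|_F\ge1/2$ on $\mathsf T$, the supremum without squares also has mean at most $C\sqrt{n/m}\le\eta/2$. It is a $2/\sqrt m$-Lipschitz function of $\sqrt m\,V$, and (G3) finishes the proof. ∎

**Theorem III.7.** *Let $0<\delta\le1/2$, and suppose that*
$$m_i\ge C\delta^{-2}\max(k_i,\ k_1\cdots k_{i-1})\,\ln(eN/s),\qquad i\in[d].\tag{11}$$
*With probability at least $1-\sum_ie^{-c\delta^2m_i}$, every $\mathcal X\in\Sigma(\mathbf k)$ satisfies*
$$(1-\delta)\|\mathcal X\|_F\le\|\mathcal X\times_1U_1\cdots\times_dU_d\|_F\le(1+\delta)\|\mathcal X\|_F.$$
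*For matrices, $m_i\ge C\delta^{-2}k_i\ln(eN/s)$, $i\in[2]$, is sufficient.*

*Proof.* Apply Lemma III.6 to modes $1,\dots,d$ in turn, with $\eta=\delta/d$. At step $i$, condition on the earlier matrices and let $B$ be their Kronecker product. The logarithm belonging to the first $i$ modes is at most $\ell$, and the distortion after $i$ steps is at most $i\delta/d$. For matrices, order the modes so that $k_1\le k_2$. ∎

Note that $\Sigma(\mathbf k)$ contains every tensor consisting of one $k_i$-sparse mode-$i$ fiber. For small $\delta$ and $k_i\ge2$, any choice of factors therefore needs $m_i\ge ck_i\ln(eN_i/k_i)$ [1, Ch. 10]. When these logarithms are comparable and $\delta$ is fixed, Theorem III.7 is optimal up to constants for matrices. The same holds for tensors with $k_i\ge k_1\cdots k_{i-1}$.

### D. Reconstruction from noisy samples

Isometry on $\Sigma(\mathbf k)$ does not directly give the null space property, since a reconstruction error may concentrate in a few rows. We handle such rows and columns by projecting them out.

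**Theorem III.8.** *Let $d=2$ and $m_i\ge Ck_i\ln(eN/s)$ for $i\in[2]$. With probability at least $1-Ce^{-c\min(m_1,m_2)}$, the following holds for all $X$ and $Y$ with $\|Y-U_1XU_2^\top\|_F\le\epsilon$. Every minimizer $\hat X$ of $\|X'\|_1$ subject to $\|Y-U_1X'U_2^\top\|_F\le\epsilon$ satisfies*
$$\|\hat X-X\|_1\le4\min_{X_0\in\Sigma(\mathbf k)}\|X-X_0\|_1+C\sqrt s\,\epsilon.$$

*Proof.* Assume $k_1\le k_2$. Put $K_i=Lk_i$ for a large absolute integer $L$, and $\tau=1/(K_1K_2)$. We prove that, for all matrices $Z$ and all $\mathbf k$-admissible $S$,
$$\|Z_S\|_1\le\tfrac14\max\big(\|Z\|_1,\ \tau^{-1/2}\|U_1ZU_2^\top\|_F\big).\tag{12}$$
This suffices. For $Z=\hat X-X$, minimality gives $\|Z\|_1\le2\|Z_S\|_1+2\|X_{S^c}\|_1$, and feasibility gives $\|U_1ZU_2^\top\|_F\le2\epsilon$. Adding columns to the $U_i$ only strengthens (12), so we may replace $N_i$ by $2LN_i$.

For index sets with $|I|\le K_1$ and $|J|\le K_2$, let $U_1^I$ be $U_1$ projected orthogonally to its columns indexed by $I$. Define $U_2^J$ likewise. With the stated probability, the following maps change norms by a factor between $1/2$ and $2$, for all $I$ and $J$:

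- $U_1^I$ on $K_1$-sparse vectors supported off $I$;
- $U_2^J$ on $K_2$-sparse vectors supported off $J$;
- $Z\mapsto U_1^IZ(U_2^J)^\top$ on the elements of $\Sigma(K_1,K_2)$ supported in $I^c\times J^c$.

Indeed, given the removed columns, the remaining projected columns form a Gaussian matrix in a space of dimension at least $0.99m_i$. Apply Lemma III.6 with $\eta=0.1$. The first property fails with probability at most $e^{-cm_1}$ for each of at most $e^{CK_1\ell}$ sets $I$. Given a $U_1$ with that property, the other two fail with probability at most $2e^{-cm_2}$ for each of at most $e^{CK_2\ell}$ pairs $(I,J)$. A union bound applies.

The rest of the proof is deterministic, and its constants do not depend on $L$. Scale $Z$ so that the maximum in (12) is $1$. Let $I$ index the $K_1$ rows, and $J$ the $K_2$ columns, of largest $\ell_1$ norm. Let $Z_0,Z_1,Z_2,Z_3$ be the restrictions of $Z$ to $I^c\times J^c$, $I\times J^c$, $I^c\times J$ and $I\times J$.

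*The block $Z_0$.* Its rows have $\ell_1$ norm at most $K_2\tau$, its columns at most $K_1\tau$, and $\|Z_0\|_1\le K_1K_2\tau$. Its entries of magnitude above $\tau$ thus form an element of $\Sigma(K_1,K_2)$. By integrality of network flows, the other entries form a convex combination of elements of $\Sigma(K_1,K_2)$ supported in $I^c\times J^c$, with entries in $\{0,\pm\tau\}$. Each of these has Frobenius norm at most $\sqrt\tau$.

Since $\|U_1^IZ_0(U_2^J)^\top\|_F\le\sqrt\tau$, the third property bounds the norm of the large entries by $6\sqrt\tau$. Using that property again with empty index sets,
$$\|Z_0\|_F+\|U_1Z_0U_2^\top\|_F\le C\sqrt\tau.\tag{13}$$

*The blocks $Z_1,Z_2$.* We have $\|U_1(Z_0+Z_1)(U_2^J)^\top\|_F\le\sqrt\tau$. By (13) and the first property, $\|Z_1(U_2^J)^\top\|_F\le C\sqrt\tau$.

Split a row $z_a$ of $Z_1$ into groups of $K_2$ entries, in decreasing order of magnitude. The $\ell_2$ norms of the groups after the first sum to at most $\|z_a\|_1/\sqrt{K_2}$. The second property then gives
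$$\|z_a\|_2+\|U_2z_a\|_2\le C\big(\|U_2^Jz_a\|_2+\|z_a\|_1/\sqrt{K_2}\big).$$
Summing over the $K_1$ rows in $I$ and using Cauchy–Schwarz,
$$\sum_{a\in I}\big(\|z_a\|_2+\|U_2z_a\|_2\big)\le C/\sqrt{K_2}.\tag{14}$$
The symmetric estimate holds for the columns of $Z_2$.

*The block $Z_3$.* Let $R_1,R_2$ be the pseudoinverses of the submatrices of $U_1,U_2$ with columns $I,J$. Their norms are at most $2$. Up to padding by zeros,
$$Z_3=R_1U_1(Z-Z_0)U_2^\top R_2^\top-Z_1U_2^\top R_2^\top-R_1U_1Z_2.$$

By (13) and (14), $Z$ is therefore a sum of three matrices. The first has Frobenius norm at most $C\sqrt\tau$. The row $\ell_2$ norms of the second sum to at most $C/\sqrt{K_2}$. The column $\ell_2$ norms of the third sum to at most $C/\sqrt{K_1}$. Hence
$$\|Z_S\|_1\le C\big(\sqrt{k_1k_2\tau}+\sqrt{k_2/K_2}+\sqrt{k_1/K_1}\big)\le C/\sqrt L.$$
For large $L$ this proves (12). ∎

## IV. Examples

### A. Sparse images

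Consider $p\times p$ images with at most $t$ nonzero entries in each row and column. They belong to $\Sigma(k,k)$ with $k=\lceil\sqrt{tp}\,\rceil$. By Theorem III.8, one pair of Gaussian matrices with $O(\sqrt{tp}\,\ln(ep/t))$ rows recovers all of them. The guarantee in [10] uses $O(\sqrt{tp}\ln p)$ rows and concerns one fixed image.

Serial GTCS cannot compress the first mode in this example. Already for a permutation matrix $X$, the columns of $XU_2^\top$ that it must recover have $p$ nonzero entries almost surely.

### B. Images sparse in another basis

The restriction to admissible supports disappears when the basis elements have small operator norm.

**Corollary IV.1.** *Let $B_1,\dots,B_N$, $N\ge2$, be an orthonormal basis of $\mathbb R^{N_1\times N_2}$ with $\|B_j\|\le\mu$. For any $1\le s\le N$, let $\mathsf T$ consist of all unit-norm combinations of at most $s$ basis elements. For $0<\delta\le1$, we have $\Delta\le\delta$ whenever*
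$$\min(m_1,m_2)\ge C\delta^{-2}(\sqrt s+\mu^2s)\ln^9N.$$

*Proof.* We have $\mathsf T\subset\sqrt s\,\mathrm{conv}\{\pm B_j\}$. For fixed $W$, the variables $\langle UB_j,W\rangle$ and $\langle B_jV^\top,W\rangle$ are Gaussian with variance at most $\mu^2/n$. The variable $\langle UB_jV^\top,W\rangle$ is a centered quadratic Gaussian polynomial with variance at most $n^{-2}$, so it has exponential tails at scale $1/n$ [17]. Therefore
$$\omega_n\le C\sqrt s\,\big(\mu\sqrt{\ln N/n}+\ln N/n\big).$$
This gives $\kappa\le C(\sqrt s+\mu^2s)\ln N$, and Theorem III.4(c) applies. ∎

For a basis of scaled orthogonal $p\times p$ matrices, such as the real Pauli basis, $\mu^2s=s/p\le\sqrt s$. Then $m_1m_2=s\,\mathrm{polylog}\,N$ samples give the ordinary RIP. In such a basis, the count quoted for KCS in [5] holds for all sparse signals, up to logarithmic factors.

### C. Three modes

For third-order tensors, define $\omega_n$ as in (1), using all seven nonempty sets of sampled modes, and define $\kappa$ as before. The analogue of Theorem III.4(c) then fails by a polynomial factor.

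**Proposition IV.2.** *For every large $m$ there is a finite set $\mathsf T$ of unit-norm third-order tensors with $\kappa\le Cm^{2/3}$ such that, for $m_1=m_2=m_3=m$,*
$$\mathbb E\min_{\mathcal X\in\mathsf T}\|\mathcal X\times_1U_1\times_2U_2\times_3U_3\|_F^2\le1/10.$$

*Proof.* Take a $1/10$-net, in operator norm, of the $2m\times m$ matrices with orthonormal columns. It needs at most $e^{Cm^2}$ elements. For each element $P$, with columns $p_i$, put
$$\mathcal X_P=(mR)^{-1/2}\sum_{i\le m}\sum_{l\le R}p_i\circ e_{P,i,l}\circ e_{P,i,l}.$$
Here $\circ$ is the outer product, the $e_{P,i,l}$ are distinct coordinate vectors, and $R$ is large. Let $\mathsf T=\{\pm\mathcal X_P\}$.

The kernel of $U_1$ has dimension at least $m$, so some $P$ has $\|U_1P\|\le\|U_1\|/10$. Averaging over $U_2,U_3$ bounds the expected minimum by $\mathbb E\|U_1\|^2/100\le1/10$.

Now sample with $n\le m$ rows per mode. If mode 2 or mode 3 is not sampled, the images of the $\mathcal X_P$ occupy disjoint fixed sets of positions. The second moments of their inner products with $W$ then sum to at most $1$, so the width is at most $1$.

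Suppose both modes are sampled. As $R\to\infty$, the matrices
$$R^{-1/2}\sum_lU_2e_{P,i,l}\circ U_3e_{P,i,l}$$
converge in quadratic Wasserstein distance to independent Gaussian matrices with entry variance $n^{-2}$. The expected suprema therefore converge uniformly in $W$. In the limit, given $U_1$, each inner product with $W$ is Gaussian with variance at most $\|U_1\|^2/(mn^2)$, where $U_1=I$ if mode 1 is not sampled.

Since $\mathbb E\|U_1\|\le C\sqrt{m/n}$, (G3) bounds the limiting width by $Cm/n^{3/2}$. Choose $n=\lceil Cm^{2/3}\rceil$ to make this at most $1$, and then choose $R$ large. ∎

## V. Conclusion

For two-mode Gaussian sampling, three widths determine the size of a norm-preserving square sketch of any signal set, up to logarithmic factors. For sparse matrices, about $\sqrt s$ rows per mode suffice for isometry and for uniform, stable recovery, provided that no row or column holds more than $\sqrt s$ nonzero entries. Dimension counting shows that a condition of this kind is needed.

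For higher orders the answer is partial. Theorem III.7 is optimal for rapidly growing sparsity levels. For three equal levels it uses about $s^{4/3}$ samples, compared with $s^3$ in [5], and we have not determined whether about $s$ samples give isometry. Proposition IV.2 shows that such a result cannot follow from the widths alone.
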